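# On the long time behaviour of networks of stochastic Hodgkin-Huxley neurons: limit laws and exact rates for spiking patterns, and circuits with slow synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite networks of Hodgkin-Huxley neurons, driven by the increments of independent Ornstein-Uhlenbeck processes and coupled through bounded functions of their exponentially filtered spike trains. Every such network is exponentially ergodic. For each neuron, the limit law of $L$ successive interspike times is equivalent to Lebesgue measure on $(\delta_0,\infty)^L$, where $\delta_0$ is the refractory period. The empirical distribution function of $k$ observations converges at the exact rate $\sqrt{\log\log k/k}$ and has nondegenerate Gaussian fluctuations. Already for one neuron, this sharpens a Glivenko-Cantelli theorem of Höpfner and proves one of his two conjectures.

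For his circuits we prove that oscillation is persistent under three assumptions: the larger of the two signals gives the larger firing rate, the synaptic decay rate $c$ is small, and transmission switches sharply at the midpoint of the two rates. The circuit then stays close to an explicit rotating wave, except for a fraction of time at most $e^{-a/c}$.

## 1. Introduction

Time-homogeneous stochastic systems with cyclic negative feedback can produce a rhythm of their own. Ditlevsen and Löcherbach [DL] showed this for the mean-field limit of interacting Hawkes processes. Löcherbach [Lö] proved that the invariant measure of the associated diffusion approximation concentrates near stable periodic orbits.

Höpfner [Hö] built finite circuits of stochastic Hodgkin-Huxley neurons which oscillate in simulations, and left persistence of the oscillation as an open problem. His theorems concern one neuron with constant signal. Building on Höpfner, Löcherbach and Thieullen [HLT], he proves positive Harris recurrence [Hö, Theorem 3.1]. He then shows that empirical distribution functions of $L$ successive interspike times converge uniformly, almost surely [Hö, Theorem 3.5]. This theorem gives no rate and no regularity of the limit. Continuity and strict monotonicity of the limit for $L=1$ form his Conjecture 8.1. Exponential ergodicity of the single neuron was noted by Holbach [Ho, Remark 2.4].

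Our aim is to strengthen the theorem on interspike times and to carry the theory over to interacting neurons.

- Theorem 3.1 gives exponential ergodicity of every finite network with bounded measurable interaction, including the circuits of [Hö].
- Theorem 3.2 determines the null sets of the limit law of interspike times and the exact rate of convergence to it, for every neuron of such a network.
- Theorem 4.1 proves persistence of oscillation in circuits with slow decay and sharp, centred transmission, provided the two firing rates are ordered like the two signals.

A network jumps when its gating variables hit a surface, so the hypoelliptic theory used in [HLT, Ho] does not apply directly. Our first ingredient is that the whole state is a functional of the membrane potentials, whose law is locally equivalent to Wiener measure. The second is that $m-h$, the quantity which defines spikes, is strictly increasing in the potential path. Together they yield exponential mixing along the spike times, after which the Gaussian approximation comes from Dedecker, Merlevède and Rio [DMR]. For circuits we compare the cost of leaving the wave with the cost of returning to it, in the manner of Freidlin and Wentzell [FW].

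Theorems 3.1 and 3.2 hold for all parameter values. Theorem 4.1 is asymptotic, and we do not claim that it covers the particular calibration simulated in [Hö]. The second conjecture of [Hö], on concentration of interspike times, is not treated.

Section 2 collects deterministic facts. Sections 3 and 4 state the results for networks and for circuits. The proofs are in the appendices, Sections 5 and 6.

## 2. Deterministic Hodgkin-Huxley equations with prescribed potential

Write $q=(n,m,h)\in[0,1]^3$. We use the coefficients of [Hö]:
$$F(v,q)=36n^4(v+12)+120m^3h(v-120)+0.3(v-10.6),$$
$$\alpha_n=\frac{0.1-0.01v}{e^{1-0.1v}-1},\quad \alpha_m=\frac{2.5-0.1v}{e^{2.5-0.1v}-1},\quad \alpha_h=0.07e^{-v/20},$$
$$\beta_n=0.125e^{-v/80},\quad \beta_m=4e^{-v/18},\quad \beta_h=\frac1{e^{3-0.1v}+1}.$$
Along a continuous path $V$, the gating variables solve
$$\dot j=\alpha_j(V)(1-j)-\beta_j(V)j,\qquad j\in\{n,m,h\}.\tag{2.1}$$
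The solution is jointly $C^1$ in time, initial value and path, with the supremum norm on paths. Put $a_j=\alpha_j+\beta_j$ and $b_j=\alpha_j'(1-j)-\beta_j'j$. The derivative in a direction $e$ is
$$\partial_ej_t=\int_0^t\exp\Big(-\int_s^ta_j(V_u)du\Big)\,b_j(V_s,j_s)\,e(s)\,ds.\tag{2.2}$$
Since $x/(e^x-1)$ has negative derivative, $b_n,b_m>0$ and $b_h<0$ everywhere. Hence $D:=m-h$ satisfies
$$\partial_eD_t>0\quad\text{for }t>0\text{ and }e(s)=s.\tag{2.3}$$

**Lemma 2.1.** Let $0<\varepsilon\le1$. For all large $K$, the following holds for all paths and all initial values.

i) If $V\le-K+1$ on $[s,t]$, then $D\le-\frac12$ on $[s+\varepsilon,t]$, and $\dot D<0$ at every zero of $D$ in $[s,t]$.

ii) If $V\ge K-1$ on $[s,t]$, then $D>0$ on $[s+\varepsilon,t]$, $D\ge\frac12$ on $[s+2,t]$, and $\dot D>0$ at every zero of $D$ in $[s,t]$.

*Proof.* As $v\to-\infty$, we have $\alpha_m,\beta_h\to0$ and $\beta_m,\alpha_h\to\infty$. So in i), $m$ and $1-h$ are uniformly $o(1)$ on $[s+\varepsilon,t]$ as $K\to\infty$. As $v\to\infty$, we have $\alpha_m\to\infty$, $\beta_m,\alpha_h\to0$ and $\beta_h\to1$. So in ii), $1-m=o(1)$ on $[s+\varepsilon,t]$ and $h_{s+u}\le e^{-u}+o(1)$. Finally, at a zero of $D$,
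$$\dot D=(\alpha_m-\alpha_h)(1-m)+(\beta_h-\beta_m)m.\qquad\square$$

Given $\varepsilon$ and $K$, fix a duration, at most $\varepsilon$, in which $D$ varies by less than $\frac12$ whenever $|V|\le K+1$. A *ramp* is a linear passage between $-K$ and $K$ of this duration. A *plateau path* consists of low plateaus at $-K$, of length at least $\varepsilon$, and high plateaus at $K$, of length at least $2$, joined by ramps.

Suppose $V$ stays within distance $1$ of a plateau path. By Lemma 2.1, $D$ has no zero on the ramps and exactly one zero on each plateau after the first. This zero is simple and occurs within time $\varepsilon$ of the start of the plateau.

Put $j_\infty=\alpha_j/a_j$, $F_\infty(v)=F(v,q_\infty(v))$ and $\mathbf p^*=(-K,q_\infty(-K))$.

**Lemma 2.2.** For large $K$, start from $\mathbf p^*$ and consider the map $V\mapsto(V_1,q_1,\int_0^1F(V_t,q_t)dt)\in\mathbb R^5$. Its derivative at the constant path $-K$, restricted to directions with $e(0)=0$, is onto.

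*Proof.* By (2.2), the components of the derivative are
$$e(1),\qquad \partial_ej_1=b_j\int_0^1\exp(-a_j(1-s))\,e(s)ds,\qquad F_\infty'\int_0^1e(s)ds-\sum_j\frac{\partial_jF}{a_j}\,\partial_ej_1,$$
with coefficients evaluated at $\mathbf p^*$. As $K\to\infty$, $F'_\infty(-K)\to0.3$, and $a_n,a_m,a_h$ grow at distinct exponential rates. The point mass at $1$, the measure $ds$ and the three measures $\exp(a_js)ds$ are then linearly independent. $\square$

## 3. Networks of stochastic Hodgkin-Huxley neurons

Fix $N\ge1$, constants $\tau,\sigma,c,\delta_0>0$, and bounded Borel functions $\Phi_i:[0,\infty)^N\to\mathbb R$. With independent Brownian motions $W^i$, neuron $i$ obeys (2.1) and
$$\begin{aligned}dV^i_t&=\Phi_i(U_{t-})dt+dX^i_t-F(V^i_t,q^i_t)dt,\\ dX^i_t&=-\tau X^i_tdt+\sigma dW^i_t,\qquad dU^i_t=-cU^i_tdt+dN^i_t.\end{aligned}\tag{3.1}$$
Here $N^i_t$ counts its spikes in $(0,t]$, and $U^i$ is its output. As in [Hö], the spike times of a neuron are
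$$\tau_k=\inf\{t>\sigma_{k-1}:D_t>0\},\qquad \sigma_k=\inf\{t>\tau_k+\delta_0:D_t<0\}.$$
We record the progress of this rule in a variable $r$. On $[\tau_k,\sigma_k)$ put $r_t=(t-\tau_k)\wedge\delta_0$. On $[\sigma_k,\tau_{k+1})$ put $r_t=*$ and call the neuron *armed*. Any initial value of $r$ is allowed; the convention $\sigma_0=0$ of [Hö] is an armed start. The single neuron with signal $\vartheta$ is the case $N=1$, $\Phi_1\equiv\vartheta$.

Between spikes, $Z=V-X$ and $q$ solve ordinary differential equations driven by $X$. They do not explode because $F$ is affine in $v$, and spikes of one neuron are at least $\delta_0$ apart. The solution is therefore constructed uniquely from spike to spike. The spike rule causes no circularity: by Blumenthal's zero-one law and Girsanov's theorem, the value of $(V^i,q^i)$ at a stopping time decides whether $D^i$ becomes positive, or negative, immediately afterwards, whatever the input.

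The process $\mathbb X=(V^i,q^i,X^i,U^i,r^i)_{i\le N}$ inherits the strong Markov property from $W$. Write $Q_\xi$ for its law from the state $\xi$ and $P_t$ for its semigroup. Put
$$\|\xi\|=\sum_i(|v^i|+|x^i|),\qquad \mathcal V(\xi)=1+\|\xi\|+\sum_iu^i.$$

### 3.1 Positive Harris recurrence

**Theorem 3.1.** The network has a unique invariant probability $\mu$. There are $C,\lambda>0$ such that, for all $\xi$ and $t$,
$$\|P_t(\xi,\cdot)-\mu\|_{TV}\le C\mathcal V(\xi)e^{-\lambda t}.$$
In particular the process, its grid chains and its chains of path segments are positive Harris recurrent.

### 3.2 Spike times and spiking patterns

Tag one neuron, with spike times $\tau_n$. Fix $L\ge1$ and put
$$\mathbf I_n=(\tau_{n+1}-\tau_n,\dots,\tau_{n+L}-\tau_{n+L-1}),\qquad \widehat G_k(v)=\frac1k\sum_{n=1}^k1_{\{\mathbf I_n\le v\}},\quad v\in[0,\infty)^L.$$

**Theorem 3.2.** The following holds for every network (3.1).

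a) All $\tau_n$ are almost surely finite. There are a probability $\pi$ and $C,\lambda>0$ such that, for all $\xi$ and $n\ge 1$,
$$\|Q_\xi(\mathbb X_{\tau_n}\in\cdot)-\pi\|_{TV}\le C\mathcal V(\xi)e^{-\lambda n}.$$
Under $Q_\pi$, the sequence $(\mathbf I_n)$ is stationary and $\beta$-mixing at an exponential rate.

b) The law of $\mathbf I_1$ under $Q_\pi$ is equivalent to Lebesgue measure on $(\delta_0,\infty)^L$ and has an exponential moment. Write $G$ for its distribution function.

c) Let $\Lambda(v,v')=\sum_{n\in\mathbb Z}\operatorname{Cov}(1_{\{\mathbf I_0\le v\}},1_{\{\mathbf I_n\le v'\}})$, computed for the two-sided stationary sequence. Then $\Lambda(v,v)>0$ for all $v\in(\delta_0,\infty)^L$.

d) For every starting point there is, on a suitable probability space, a centred Gaussian process $\mathbb K(v,t)$ with covariance $(t\wedge t')\Lambda(v,v')$ such that, for some $b=b(L)$,
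$$\sup_v\big|k(\widehat G_k(v)-G(v))-\mathbb K(v,k)\big|=O(k^{1/3}(\log k)^b)\quad\text{a.s.}\tag{3.2}$$
Consequently $\sqrt k(\widehat G_k-G)$ converges in law to $\mathbb K(\cdot,1)$ for the supremum norm, and almost surely
$$\limsup_{k\to\infty}\sqrt{\frac k{2\log\log k}}\;\sup_v|\widehat G_k(v)-G(v)|=\sup_v\Lambda(v,v)^{1/2}\in(0,\infty).$$

For the single neuron, d) contains [Hö, Theorem 3.5]. For $L=1$, b) shows that the limit distribution function is continuous and strictly increasing on its support $[\delta_0,\infty)$. This proves [Hö, Conjecture 8.1].

## 4. Circuits of stochastic Hodgkin-Huxley neurons

Let $N\ge3$ and count indices modulo $N$. Fix real signals $\vartheta_1<\vartheta_2$, signs $\chi_i\in\{\pm1\}$ with $\chi_1\cdots\chi_N=-1$, and a Borel function $\Psi:[0,\infty)\to[0,1]$. A *circuit* is the network with
$$\Phi_i(u)=\begin{cases}\vartheta_1+(\vartheta_2-\vartheta_1)\Psi(u^{i-1}),&\chi_i=1,\\ \vartheta_2-(\vartheta_2-\vartheta_1)\Psi(u^{i-1}),&\chi_i=-1.\end{cases}$$
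In [Hö], $\chi_i=-1$ exactly at the first neuron of each block, and the number of blocks is odd.

Let $f(\vartheta)$ be the stationary mean number of spikes per unit time of the single neuron with parameters $(\vartheta,\tau,\sigma)$. We assume
$$f(\vartheta_1)<f(\vartheta_2).\tag{4.1}$$
This takes the place of the requirement in [Hö] that $\vartheta_1$ produce quiet behaviour and $\vartheta_2$ regular spiking. Put
$$\bar f=\tfrac12(f(\vartheta_1)+f(\vartheta_2)),\qquad \omega=\tfrac12(f(\vartheta_2)-f(\vartheta_1)),\qquad y^i_s=\frac{cU^i_{s/c}-\bar f}{\omega}.$$
Thus $y^i$ measures activity in *slow time* $s$, and the levels $\mp1$ correspond to the two firing rates. Call $\Psi$ *$\eta$-sharp* if $\Psi(u)\le\eta$ for $cu\le\bar f-\eta\omega$ and $\Psi(u)\ge1-\eta$ for $cu\ge\bar f+\eta\omega$.

The reference dynamics is the relay system
$$\dot y^i=-y^i+\chi_i\operatorname{sgn}y^{i-1}.\tag{4.2}$$
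Let $\rho\in(1,2)$ solve $\rho^{N-1}=1+\rho+\dots+\rho^{N-2}$. Put $\gamma_0(s)=\min(1-e^{-s},\rho^Ne^{-s}-1)$ on $[0,N\log\rho]$, and extend by $\gamma_0(s+N\log\rho)=-\gamma_0(s)$. Then
$$\gamma^i(s)=\chi_1\cdots\chi_i\,\gamma_0(s-i\log\rho)$$
solves (4.2). In this wave the neurons switch one after another around the circuit, with period $2N\log\rho/c$ in the original time.

Given $\varepsilon_0,S_0>0$, say that the circuit is *on the wave* at slow time $s$ if
$$d_s(y):=\inf_{\varphi}\sup_{0\le t\le S_0}|y_{s+t}-\gamma(\varphi+t)|\le\varepsilon_0 .$$
Finally put $\bar u=(1-e^{-c\delta_0})^{-1}$ and $\mathcal M=\{\xi:\|\xi\|\le1/c,\ \max_iu^i\le2\bar u\}$.

**Theorem 4.1.** Assume (4.1). For all $\varepsilon_0,S_0>0$ there are $a,\eta,c_0>0$ such that the following holds whenever $c\le c_0$ and $\Psi$ is $\eta$-sharp.

a) From every starting point, almost surely, the long run fraction of time spent off the wave is at most $e^{-a/c}$.

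b) From every $\xi\in\mathcal M$, with probability at least $1-e^{-a/c}$, the circuit is on the wave at all slow times in $[e^{a/c},e^{2a/c}]$.

**Remark 4.2.** For $\vartheta_1=4$, $\vartheta_2=10$, $\tau=1.4$ and $\sigma=1.5$, the simulations of [Hö] suggest firing rates near $10^{-4}$ and $0.07$. We have no proof of (4.1) for these values. For arbitrary $\vartheta_2,\tau,\sigma$, however, (4.1) holds as soon as $\vartheta_1$ is sufficiently negative (Lemma 6.5).

## 5. Appendix: proofs for Section 3

The constant $C$ may change from line to line. Put $\bar A=\max_i\sup|\Phi_i|$.

### 5.1 Tools

**Moment bounds.** Write $F(v,q)=F_1(q)v-F_0(q)$, where $0.3\le F_1\le157$ and $F_0$ is bounded. Then
$$\dot Z^i=\Phi_i(U)+F_0-F_1\cdot(Z^i+X^i).$$
Let $X^0$ be the Ornstein-Uhlenbeck vector started from $0$, and put $\Xi_t=|X^0_t|+\int_0^te^{-0.3(t-s)}|X^0_s|ds$. Variation of constants gives
$$\|\mathbb X_t\|\le C\big(1+e^{-\lambda t}\|\xi\|+\Xi_t\big).\tag{5.1}$$
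Integration by parts gives $\Xi_t\le C\sup_{s\le t}|W_s|$. By Jensen's inequality, every exponential moment of $\Xi_t$ is bounded in $t$. Hence
$$E_\xi\exp\|\mathbb X_t\|\le C\exp(Ce^{-\lambda t}\|\xi\|).\tag{5.2}$$
These constants depend only on $N,\tau,\sigma,\bar A$. Since spikes are at least $\delta_0$ apart, summing a geometric series yields
$$U^i_t\le\bar u+e^{-ct}(u^i+1-\bar u).\tag{5.3}$$
Thus there is $C_0$ such that
$$P_t\mathcal V\le\tfrac12\mathcal V+C_0\quad\text{for all large }t.\tag{5.4}$$

**Harris' theorem** (see [HM, HMS]). Suppose a kernel $P$ satisfies $P\mathcal V\le\frac12\mathcal V+C_0$, and $\|P(\xi,\cdot)-P(\xi',\cdot)\|_{TV}\le1-\alpha$ on $\{\mathcal V\le8C_0\}$ for some $\alpha>0$. Then $P$ has a unique invariant probability. It integrates $\mathcal V$, and $P^n(\xi,\cdot)$ is within $C\mathcal V(\xi)e^{-\lambda n}$ of it in total variation. Indeed, a maximal coupling contracts the distance $1_{\{\xi\ne\xi'\}}(4C_0/\alpha+\mathcal V(\xi)+\mathcal V(\xi'))$.

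**Reduction to Wiener measure.** Given $\xi$, the path $V^i$ determines $q^i,r^i,U^i$. The paths together determine $Z^i_t=Z^i_0+\int_0^t(\Phi_i(U)-F)ds$, and hence $X$. So $dV=\mathfrak b\,dt+\sigma dW$, where
$$\mathfrak b^i_t=\Phi_i(U_{t-})-F(V^i_t,q^i_t)-\tau(V^i_t-Z^i_t)\tag{5.5}$$
is a nonanticipating functional of $V$. On $[0,T]$ it satisfies $|\mathfrak b_t|\le C_T(1+\|\xi\|+\sup_{s\le t}|V_s|)$.

Let $\mathbb W_\xi$ be the law of $\mathbb X$ obtained by inserting $V=v+\sigma W$ into these functionals. Under $\mathbb W_\xi$, the process is Markov and the $(V^i,q^i,r^i,U^i)$ are independent. By Girsanov's theorem with Beneš' condition [KS, Corollary 3.5.16 and §5.3], $Q_\xi$ and $\mathbb W_\xi$ are equivalent on $[0,T]$.

Moreover, if $\|\xi\|\le R$ and $B\subset\{\sup_{t\le T}|V_t|\le R\}$ is an event up to time $T$, then
$$Q_\xi(B)\ge\kappa\,\mathbb W_\xi(B)^2,\qquad \kappa=\kappa(R,T,N,\tau,\sigma,\bar A)>0.\tag{5.6}$$
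To see this, note that the reciprocal of the Girsanov density is an exponential local martingale times $\exp(\sigma^{-2}\int_0^T|\mathfrak b|^2dt)$. The second factor is bounded on $B$, so Cauchy-Schwarz gives (5.6).

The next lemma is an elementary form of the submersion criterion for positivity of densities, compare [BL].

**Lemma 5.1.** Let $w$ be a real Brownian motion with variance $\sigma^2$ on $[0,T]$. Let $H(\mathbf p,w)\in\mathbb R^d$ be $C^1$ near $(\mathbf p^0,w^0)$, where $w^0(0)=0$, and let $\partial_wH$ be onto at that point. For every $\eta>0$ there are $\kappa>0$ and a ball $O$ around $H(\mathbf p^0,w^0)$ such that, for all $\mathbf p$ near $\mathbf p^0$,
$$P\big(\|w-w^0\|_\infty<\eta,\ H(\mathbf p,w)\in\cdot\,\big)\ge\kappa\operatorname{Leb}(\cdot\cap O).$$

*Proof.* Choose smooth $e_1,\dots,e_d$, orthonormal in the Cameron-Martin space, whose images under $\partial_wH$ form a basis. Write $w=w^\perp+\sum\theta_le_l$ with $\theta_l=\int\dot e_l\,dw$. The Gaussian vector $\theta$ is independent of $w^\perp$, and both are continuous functions of $w$.

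For $(\mathbf p,w^\perp)$ near its reference value, the inverse function theorem shows that $\theta\mapsto H$ maps a small ball diffeomorphically, with bounded Jacobian, onto a set containing a fixed ball $O$. The required neighbourhood for $w^\perp$ has positive probability because Wiener measure has full support. Change variables in $\theta$. $\square$

### 5.2 Minorization

**Proposition 5.2.** For every $R$ there are arbitrarily large $T$, constants $R',\alpha>0$ and a probability $\nu$ such that
$$\mathbb W_\xi(B\cap\{\mathbb X_T\in\cdot\})\ge\alpha\nu\qquad\text{whenever }\mathcal V(\xi)\le R.$$
Here $B$ is the event that $\sup_{t\le T}|V_t|\le R'$ and that each neuron starting with $r=0$ spikes exactly once in $(0,T]$.

*Proof.* Take $\varepsilon=\min(1,\delta_0/3)$. Choose $K$ so large that Lemmas 2.1 and 2.2 apply, that $D<-\frac12$ at $\mathbf p^*$, and that for all $q$
$$F(v,q)\ge\bar A+1\ \text{ for }v\ge K-1,\qquad F(v,q)\le0.3v\ \text{ for }v\le-K.\tag{5.7}$$
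Lemma 5.1 gives a ball $O^*$ around $\mathbf p^*$ with the following two properties, uniformly for armed neurons starting with $(v,q)\in O^*$.

(A) Restrict to paths near a ramp from $-K$ to $K$ followed by a plateau up to time $4$. There is exactly one spike, and its law dominates a multiple of Lebesgue measure on a fixed interval. Indeed the spike time is a simple zero of $D$. It is therefore $C^1$, with derivative $-\partial_eD/\dot D\ne0$ by (2.3).

(B) Restrict to paths near $-K$ on $[0,1]$. There is no spike, and the law of $(V_1,q_1,\int_0^1F)$ dominates a multiple of Lebesgue measure on a fixed ball, of radius $2\varrho$ say.

Choose $T_*>\delta_0+1$ such that holding $V=-K$ for time $T_*$ or longer brings $(V,q)$ into the ball concentric with $O^*$ of half its radius, from every $q$.

To *follow* a reference path means to stay in a sufficiently thin uniform tube around it. Our reference paths will be uniformly bounded and Lipschitz, and $(q,\int F)$ is uniformly Lipschitz on bounded sets of paths. So the radii of the tubes, and positive lower bounds for their Wiener measure, can be chosen independently of $\xi$. All neurons perform the following steps simultaneously.

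1) Follow the path which goes linearly to $-K$ in time $\varepsilon$ and stays there until $T_1\ge T_*+1$. Spikes are possible only before time $2\varepsilon$. There is at most one, and none if $r=0$ initially. At time $T_1$ the neuron is armed, $(V,q)\in O^*$, and $U\le(R+1)e^{-c(T_1-2\varepsilon)}$.

2) Apply (A). If the spike occurs at time $T_1+s$, then $U_{T_1+4}=e^{-4c}U_{T_1}+e^{-c(4-s)}$. Fix $T_1$ so large that the first term is less than half the length of the interval which (A) provides for the second. Then the law of $(U^i_{T_1+4})_i$ dominates a multiple of Lebesgue measure on a fixed cube. At this time $|V^i-K|<1$, $D^i\ge\frac12$, and $Z$ is bounded uniformly in $\xi$.

3) Condition on the state now reached and restart the clock. Consider the reference path which

- moves linearly to $K$ in unit time and stays there until time $T_2$;
- descends along a ramp;
- equals $-K-\theta\phi$ for one unit of time, where $\theta\ge0$ and $\phi$ is the tent function of height $1$;
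- stays at $-K$ for time $T_*$.

Let $T_3$ be its total length. By Lemma 2.1, a neuron following this path does not spike and ends armed. If all neurons do so and then apply (B), the outputs decay deterministically. The total input of neuron $i$ is then
$$\mathcal A^i=\int_0^{T_3+1}\Phi_i(e^{-ct}U_0)dt,$$
which does not depend on the paths. Along the reference path put
$$g^i(\theta)=Z^i_0+\mathcal A^i-\int_0^{T_3}F(V^i_t,q^i_t)dt .$$
By (5.7), $g^i(0)\le C-T_2$ with $C$ independent of $T_2$. Fix any $T_2>\max(C,1)$. Again by (5.7), $g^i(\theta)\ge0.15\,\theta-C(T_2)$. So the continuous function $g^i$ has a zero $\theta^i$ in a fixed bounded interval.

Let neuron $i$ follow the path with parameter $\theta^i$. Then $(V^i,q^i)_{T_3}\in O^*$ and $|Z^i_0+\mathcal A^i-\int_0^{T_3}F|<\varrho$.

4) Apply (B). The final value of $Z^i$ differs from $-\int_{T_3}^{T_3+1}F$ by an amount which is known at time $T_3$ and is smaller than $\varrho$. Hence the conditional law of the final $(V^i,q^i,Z^i)_i$ dominates a multiple of Lebesgue measure on a fixed product of balls.

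This bound is uniform in the state reached in step 2. All neurons end armed, and the final $U$ is a fixed multiple of its value after step 2. The product of the two lower bounds gives $\alpha\nu$. $\square$

Put $M_\xi=Q_\xi(B\cap\{\mathbb X_T\in\cdot\})$. By (5.6), $M_\xi(A)\ge\kappa\alpha^2\nu(A)^2$ for every $A$. For $\xi,\xi'\in\{\mathcal V\le R\}$, the measure $M_\xi\wedge M_{\xi'}$ therefore has mass
$$\inf_A\big(M_\xi(A)+M_{\xi'}(A^c)\big)\ge\kappa\alpha^2/2.\tag{5.8}$$

*Proof of Theorem 3.1.* Take $R=8C_0$, and take $T$ in Proposition 5.2 large enough for (5.4). By (5.8), Harris' theorem applies to $P_T$. Its unique invariant probability is invariant for every $P_t$, and the distance to it is nonincreasing in $t$.

Convergence in total variation from every point implies that $Q_\mu$ is mixing and that every $Q_\xi$ agrees with $Q_\mu$ on tail events. Birkhoff's theorem now gives the strong laws of large numbers, and hence Harris recurrence, from every starting point. $\square$

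### 5.3 Interspike times

Let $E_0$ be the set of states in which the tagged neuron has $r=0$. Let $\Pi$ be the transition kernel of $(\mathbb X_{\tau_n})$ on $E_0$.

*Proof of Theorem 3.2 a).* Fix $k\ge1$. Let the tagged neuron move linearly to $-K$ and then follow a plateau path with plateaus of length $\delta_0+3$. Each high plateau produces a spike. By (5.6), there are a large $T$ and $p>0$ such that, from $\{\mathcal V\le4C_0\}$, at least $k$ spikes occur in $(0,T]$ with probability at least $p$.

Let $B'$ be the complementary event and $\widetilde{\mathcal V}=\mathcal V+2C_0/p$. By (5.4),
$$E_\xi[1_{B'}\widetilde{\mathcal V}(\mathbb X_T)]\le\begin{cases}\frac12\mathcal V(\xi)+(1-\frac p2)\,2C_0/p,&\mathcal V(\xi)\le4C_0,\\ \frac34\mathcal V(\xi)+2C_0/p,&\mathcal V(\xi)>4C_0.\end{cases}$$
Both bounds are at most a fixed fraction, less than $1$, of $\widetilde{\mathcal V}(\xi)$. Iteration gives
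$$Q_\xi(\tau_k>t)\le C_k\mathcal V(\xi)e^{-\lambda_kt}.\tag{5.9}$$
Doob's inequality yields $E_\xi\Xi_{\tau_k}\le C(E_\xi\tau_k)^{1/2}\le C_k\mathcal V(\xi)^{1/2}$. Since $\tau_k\ge(k-1)\delta_0$, the pathwise bounds (5.1) and (5.3) give
$$E_\xi\mathcal V(\mathbb X_{\tau_k})\le Ce^{-\lambda'k}\mathcal V(\xi)+C_k\mathcal V(\xi)^{1/2},\tag{5.10}$$
with $C$ and $\lambda'>0$ independent of $k$. So $\Pi^k\mathcal V\le\frac12\mathcal V+C'$ for some $k\ge2$.

Now start in $E_0$. On the event $B$ of Proposition 5.2, $\tau_2$ is the first spike after $T$. Thus
$$\Pi^2(\xi,\cdot)\ge\int M_\xi(d\xi')\,Q_{\xi'}(\mathbb X_{\tau_1}\in\cdot).$$
By (5.8), the measures $\Pi^2(\xi,\cdot)$ overlap uniformly on every sublevel set of $\mathcal V$, and hence so do the $\Pi^k(\xi,\cdot)$. Harris' theorem gives a $\Pi$-invariant $\pi$ with $\pi(\mathcal V)<\infty$, and exponential convergence from $E_0$. Inequality (5.10) with $k=1$ extends this to all $\xi$.

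Under $Q_\pi$, the conditional law of $(\mathbf I_{n+l})_{l\ge k}$ given the past up to $\tau_n$ is within $C\mathcal V(\mathbb X_{\tau_n})e^{-\lambda k}$ of the stationary law. Taking expectations proves exponential $\beta$-mixing. $\square$

*Proof of Theorem 3.2 b).* The exponential moment follows from (5.9). We show that, for every $\xi\in E_0$, the law of $\tau_1$ is equivalent to Lebesgue measure on $(\delta_0,\infty)$. The strong Markov property and Fubini's theorem then give the assertion for every $L$. Since $\tau_1$ is $Q_\xi$-almost surely finite, we may test null sets on bounded intervals under $\mathbb W_\xi$.

1) *Absolute continuity.* We slice Wiener space along one direction, as in the stratification method of [DLS]. On $[0,T]$ write the tagged potential as $V_t=v+\tilde w_t+\theta t$, where the Gaussian variable $\theta$ is independent of the bridge $\tilde w$. Fix $\tilde w$. The function $D(t,\theta)$ is $C^1$, and $\partial_\theta D>0$ for $t>0$ by (2.3). Its zero set over $(0,T)$ is therefore the graph of a $C^1$ function $\Theta$, defined on an open set of times.

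If $\tau_1$ belongs to a null set $A\subset(0,T)$, then $D(\tau_1,\theta)=0$, so $\theta\in\Theta(A)$. This set is null, and so the event has probability zero. Recall also that $\tau_1\ge\delta_0$.

2) *Positivity.* Fix $t>\delta_0$ and use Lemma 2.1 with $\varepsilon=\min(1,\delta_0/3,(t-\delta_0)/3)$. Consider the path which goes linearly to $-K$ in time $\varepsilon$, stays there until time $s\in[\delta_0,t]$, climbs a ramp and remains at $K$. Near this path the neuron is armed at time $\delta_0$, and $\tau_1$ is the simple zero of $D$ in $(s,s+2\varepsilon]$.

This zero depends continuously on $s$. It is smaller than $t$ for $s=\delta_0$ and larger than $t$ for $s=t$, so it equals $t$ for some $s$. By (2.3) and Lemma 5.1, the law of $\tau_1$ dominates a multiple of Lebesgue measure near $t$. $\square$

*Proof of Theorem 3.2 c).* We use a classical eigenfunction argument, compare [Ha]. By b), $0<G(v)<1$. Suppose $\Lambda(v,v)=0$. Covariances decay exponentially, so the partial sums of $1_{\{\mathbf I_n\le v\}}-G(v)$ are bounded in $L^2$. A weak limit point $\psi$ of their Cesàro means satisfies
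$$1_{\{\mathbf I_0\le v\}}-G(v)=\psi-\psi\circ\mathsf S,$$
where $\mathsf S$ is the shift. Then $e^{2\pi\mathrm i\psi}$ is an eigenfunction of $\mathsf S$ with eigenvalue $e^{2\pi\mathrm iG(v)}\ne1$. This contradicts mixing. $\square$

*Proof of Theorem 3.2 d).* The main theorem of [DMR] applies to every strictly stationary sequence in $\mathbb R^L$ whose $\beta$-mixing coefficients are $O(n^{-2})$. On an enlarged space it gives (3.2), with a process $\mathbb K$ which is uniformly continuous for the pseudo-metric defined by time and the marginal distribution functions. This settles the case $Q_\pi$.

Under $Q_\xi$, the law of $(\mathbf I_l)_{l\ge n}$ tends to the stationary law in total variation. By Goldstein's coupling theorem [Go], the sequence can be coupled with a stationary one so that they agree from a finite random index on. This changes $k\widehat G_k$ by $O(1)$, so (3.2) persists.

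Finally, $\mathbb K(\cdot,k)$ is a sum of $k$ i.i.d. Gaussian vectors in a separable Banach space. The remaining assertions follow from scaling and from the law of the iterated logarithm for such sums [LT, Chapter 8]. The constant is positive by c). $\square$

## 6. Appendix: proofs for Section 4

### 6.1 The relay system

The stable cycle of (4.2) goes back to Glass and Pasternack [GP]; see also [FG]. The count of fronts used below is the discrete Lyapunov function of Mallet-Paret and Smith [MS]. We include proofs of the facts that we need.

Call a solution on $[0,\infty)$ *regular* if at most one coordinate vanishes at any time. Let $\Gamma_\delta$ be the closed $\delta$-neighbourhood of the orbit of $\gamma$.

**Lemma 6.1.** Almost every initial point has a regular solution with $d_s(y)\to0$ as $s\to\infty$. For small $\delta$, this holds for every initial point in $\Gamma_\delta$, with uniform convergence.

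*Proof.* For $t\ge1$ put $Y^i(t)=t\,\chi_1\cdots\chi_i\,y^i_{\log t}$, and extend by $Y^{i+N}=-Y^i$. Then $\dot Y^i=\operatorname{sgn}Y^{i-1}$.

Call $i$ a *front* if $Y^iY^{i-1}<0$. Then $|Y^i|$ has slope $-1$ at fronts and $+1$ elsewhere. The number $p$ of fronts modulo $N$ is odd. When $Y^i$ alone crosses zero, its front either moves to $i+1$ or annihilates with a front already there.

1) *Null sets.* Between crossings, $Y(t)=A+tB$ with constant vectors $A,B$. A single crossing of $Y^i$ changes only $B^{i+1}$, and adds a multiple of $A^i$ to $A^{i+1}$. For a given time $t$ and a given finite sequence of sign patterns, $Y(1)\mapsto Y(t)$ is therefore the restriction of an invertible affine map. It follows that almost no initial point reaches a prescribed null set at a rational time after finitely many single crossings.

A first simultaneous crossing is preceded by an interval on which $|Y^i|=|Y^j|$ for two distinct sites modulo $N$. So almost every initial point produces an infinite sequence of single crossings, possibly accumulating in finite time. Along this sequence $p$ is eventually constant.

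2) *The case $p=1$.* At a crossing of $Y^i$, put $\mathbf d=(|Y^{i-1}|,\dots,|Y^{i-N+1}|)$. The next crossing comes after time $d_{N-1}$, with new vector
$$\mathsf A\mathbf d=(d_{N-1},\ d_1+d_{N-1},\ \dots,\ d_{N-2}+d_{N-1}).$$
The nonnegative matrix $\mathsf A$ is primitive. Its Perron root is $\rho$, with eigenvector $\mathbf d^*=(1-\rho^{-l})_{1\le l<N}$, and $d^*_{N-1}=\rho-1$. Hence $\mathsf A^k\mathbf d=\rho^k(\ell\,\mathbf d^*+o(1))$ for some $\ell=\ell(\mathbf d)>0$. The crossing times satisfy $t_k=\rho^k(\ell+o(1))\to\infty$.

So the solution is regular and $\mathsf A^k\mathbf d/t_k\to\mathbf d^*$, which is the vector belonging to $\gamma$ at its crossings. The subsequent motion depends continuously on this vector, so $d_s(y)\to0$.

For small $\delta$, solutions from $\Gamma_\delta$ have one front. Their first crossing occurs in bounded time, with $\mathbf d$ in a compact subset of $(0,\infty)^{N-1}$. This gives uniformity.

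3) *The case $p\ge3$ is null.* Suppose that $p\ge3$ fronts survive forever. Then $p<N$, since otherwise the next crossing would annihilate two of them. They cannot overtake each other, so each moves infinitely often.

Number their lifts to $\mathbb Z$ so that front $k+1$ follows front $k$. Let $z_{i,k}$ be the time at which front $k$ leaves site $i$, for $-N\le i\le0$ and large $k$. Between its zeros $z_{i,k-1}$ and $z_{i,k}$, the function $|Y^i|$ rises until time $z_{i-1,k}$ and then falls, both at unit speed. Therefore
$$z_{i-1,k}=\tfrac12(z_{i,k-1}+z_{i,k}),\qquad z_{-N,k}=z_{0,k-p}.$$
So $z_k=z_{0,k}$ satisfies the linear recurrence of order $N$ with characteristic polynomial
$$P(x)=(1+x)^N-2^Nx^{N-p}.$$
Let $x_*\ge1$ be its largest positive root. The generating function of $(z_k)$ is rational with positive coefficients. By Pringsheim's theorem its radius of convergence is a pole, so $\limsup z_k^{1/k}\le x_*$.

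We claim that $P$ has a root of modulus larger than $x_*$. For $b>2^N$, Rouché's theorem shows that $(1+x)^N-bx^{N-p}$ has exactly $p$ roots outside the circle $|x|=x_*$. Letting $b\downarrow2^N$, we find at least $p$ roots of $P$ with $|x|\ge x_*$. By the triangle inequality, the only root on the circle is $x_*$. Its multiplicity is at most $2$, since $N\log(1+e^s)-(N-p)s$ has positive second derivative. As $p\ge3$, the claim follows.

Thus $(z_k)$ lies in a fixed proper subspace of the $N$-dimensional solution space. At any sufficiently late rational time $t$ between crossings, $Y^i(t)=\pm(t-z_{i,k_i})$ for $-N<i\le0$ and suitable $k_i$. Each $z_{i,k}$ is a fixed linear combination of terms of $(z_k)$. So $Y(t)$ lies in one of countably many fixed affine subspaces of dimension less than $N$. By step 1, the corresponding initial points form a null set. $\square$

Put $g_0=1+(1+\delta_0^{-1}+\bar f)/\omega$. Call $y$ a *$\zeta$-path* on $[0,S]$ if
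$$\sup_{s\le S}\Big|y_s-y_0+\int_0^sy_tdt-\int_0^sg_tdt\Big|\le\zeta$$
for some measurable $g$ with $|g^i|\le g_0$ and with $g^i=\chi_i\operatorname{sgn}y^{i-1}$ wherever $|y^{i-1}|\ge\zeta$.

**Lemma 6.2.** Let $\mathcal K$ be a compact set of initial points of regular solutions, and let $S,\varepsilon>0$. For small $\zeta$, every $\zeta$-path starting within $\zeta$ of a point of $\mathcal K$ stays within $\varepsilon$ of the solution from that point on $[0,S]$.

*Proof.* Let $\zeta_n\to0$. By Gronwall's lemma and Arzelà-Ascoli, $\zeta_n$-paths with bounded starting points have uniformly convergent subsequences. Every limit is Lipschitz and solves the $i$-th equation of (4.2) on $\{y^{i-1}\ne0\}$. Exact solutions are $\zeta$-paths too. So it suffices to show that such a limit, started in $\mathcal K$, equals the regular solution.

Suppose the two agree up to time $s$. If no coordinate vanishes at $s$, they agree a little longer. Otherwise exactly one coordinate $y^i$ vanishes. Since $y^{i-1}\ne0$ near $s$, the coordinate $y^i$ leaves zero at once, with the same sign in both. Again they agree a little longer. $\square$

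### 6.2 Averaging and steering

From now on, constants depend neither on $c$ nor on $\Psi$. From (3.1),
$$y^i_s=y^i_0-\int_0^sy^i_tdt+\frac{cN^i_{s/c}-\bar fs}{\omega}.\tag{6.1}$$
For $\xi\in\mathcal M$, (5.3) gives $U^i_t\le3\bar u$ for all $t$ and $U^i_t\le2\bar u$ for $t\ge\delta_0$. Since $c\bar u\to1/\delta_0$, the process $y$ is bounded uniformly for small $c$. By (5.2) and (5.3), for $\xi\in\mathcal M$ and all $t$ above a constant,
$$P_t(\xi,\mathcal M^c)\le Ce^{-1/(2c)},\qquad \mu(\mathcal M^c)\le Ce^{-1/c}.\tag{6.2}$$

**Lemma 6.3.** For all $S,\zeta>0$ there are $a,\eta,c_0>0$ with the following property. If $c\le c_0$, $\Psi$ is $\eta$-sharp and $\xi\in\mathcal M$, then $y$ is a $\zeta$-path on $[0,S]$ with probability at least $1-e^{-a/c}$.

*Proof.* Consider first a single neuron with signal $\vartheta\in\{\vartheta_1,\vartheta_2\}$. Its spike train depends neither on $c$ nor on $u$. Spike counts on unit intervals are bounded, and $\min(1,x)\le\sqrt x$. So Theorem 3.1 gives, uniformly in integers $T$,
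$$|E_\xi N^1_T-Tf(\vartheta)|\le C(1+\|\xi\|)^{1/2}.\tag{6.3}$$

In the circuit, cover $[0,S/c]$ by $n\le2S/(cT)$ windows of a large integer length $T$. Fix $i$, and let $\Delta_k\le1+T/\delta_0$ count the spikes of neuron $i$ in window $k$. Call the window *saturated* if $|y^{i-1}|\ge\zeta/2$ at its start.

Along every potential path, $y$ varies by $O(cT)$ in a window. Take $\eta\le\zeta/4$ and $c$ small. In an unsaturated window, $|y^{i-1}|<\zeta$ throughout. In a saturated window, $\Phi_i(U)$ stays within $C\eta$ of a constant $\vartheta^{(k)}$, equal to $\vartheta_2$ if $\chi_iy^{i-1}>0$ and to $\vartheta_1$ otherwise.

In a saturated window, replace $\Phi_i$ by $\vartheta^{(k)}$. This isolates neuron $i$ and changes the drift functional (5.5) by at most $C\eta(1+\tau T)$. By Girsanov's theorem and Pinsker's inequality, the law of the potential paths changes by at most $C_T\eta$ in total variation. With (6.3) we obtain
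$$\big|E[\Delta_k\mid\mathcal F_{kT}]-Tf(\vartheta^{(k)})\big|\le C(1+\|\mathbb X_{kT}\|)^{1/2}+C_T\eta.\tag{6.4}$$

For large $T$, (5.2) gives $E_\xi e^{\|\mathbb X_T\|}\le Ce^{\|\xi\|/2}$, with $C$ independent of $T$. Hence
$$C^{-l}\exp\Big(\|\mathbb X_{lT}\|+\tfrac12\sum_{k<l}\|\mathbb X_{kT}\|\Big),\qquad l\ge0,$$
is a supermartingale. Outside an event of probability at most $e^{-1/c}$, we therefore have $\sum_{k<n}\|\mathbb X_{kT}\|\le C_S/c$. By Cauchy-Schwarz, $c$ times the sum of the right-hand sides of (6.4) is then at most $C_ST^{-1/2}+C_{S,T}\eta$. We make this as small as we wish by choosing first $T$ and then $\eta$.

By Azuma's maximal inequality, for any fixed $\zeta'>0$, the partial sums of $c(\Delta_k-E[\Delta_k\mid\mathcal F_{kT}])$ over saturated windows stay within $\zeta'$ of zero, outside an event of probability at most $2e^{-a'/c}$ with $a'>0$.

Put $g^i=\chi_i\operatorname{sgn}y^{i-1}=(f(\vartheta^{(k)})-\bar f)/\omega$ on saturated windows and $g^i=(\Delta_k/T-\bar f)/\omega$ on the others. An incomplete window contributes an error $O(cT)$. The lemma follows from (6.1) and a union bound over $i$. $\square$

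Decreasing $\eta$ only strengthens the hypothesis on $\Psi$, so it does not affect $a$.

**Lemma 6.4.** There are $C_1>0$ and a cube $\mathcal Q\subset\mathbb R^N$ with nonempty interior such that the following holds. Let $s_0>0$, and let $c$ be small, depending on $s_0$. For all $\Psi$, $\xi\in\mathcal M$ and $g\in\mathcal Q$, with probability at least $\frac12e^{-C_1s_0/c}$,
$$\mathbb X_{s_0/c}\in\mathcal M\quad\text{and}\quad \big|y_{s_0}-e^{-s_0}y_0-(1-e^{-s_0})g\big|\le Cc\log(1/c).$$

*Proof.* By (5.1), there is $R$ such that
$$Q_\xi(\|\mathbb X_t\|\le R)\ge\tfrac12\quad\text{for }t\ge C\log(2+\|\xi\|).\tag{6.5}$$
Start with $\|\xi\|\le R$ and label each neuron *low* or *high*. For a time $T'$, let all neurons follow paths which first move linearly to $-K$. Low neurons then stay there, and high neurons follow a plateau path with plateaus of length $\delta_0+3$. By (5.6), this has probability bounded below, uniformly in $c,\Psi,\xi$.

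Low neurons spike at most once, high neurons spike at least $T'/C-1$ times, and $\|\mathbb X_{T'}\|\le CT'$. Now run freely for a time of order $\log T'$ and use (6.5). This adds $O(\log T')$ spikes.

Fixing $T'$ large, we obtain a block length $T_0$, an integer $k$ and $p\in(0,1)$ with the following property. From $\|\xi\|\le R$, for any labelling, with probability at least $p$, low neurons spike at most $k$ times, high neurons spike at least $k+1$ times, and $\|\mathbb X_{T_0}\|\le R$.

Fix $\theta\in[k,k+1]^N$. After $l$ blocks, label neuron $i$ high exactly when it has spiked fewer than $l\theta^i$ times in those blocks. As long as all blocks succeed, its count stays within a constant of $l\theta^i$.

From $\xi\in\mathcal M$, first wait a time of order $\log(1/c)$, chosen so that (6.5) applies and a whole number of blocks remains before $s_0/c$. All steps succeed with probability at least $\frac12p^{s_0/(cT_0)}$. Now use (6.1), with $g^i=(\theta^i/T_0-\bar f)/\omega$. $\square$

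### 6.3 Proof of Theorem 4.1

Throughout, $c$ is sufficiently small.

1) *Leaving the wave.* Fix $\delta$ as in Lemma 6.1. Choose $S\ge1$ such that all relay solutions from $\Gamma_\delta$ satisfy $d_s(y)\le\frac12\min(\varepsilon_0,\delta)$ for $s\ge S$. Let $\mathcal G$ be the set of states in $\mathcal M$ with $y\in\Gamma_\delta$.

Apply Lemmas 6.2 and 6.3 on $[0,2S+S_0]$, together with (6.2). We obtain $\eta>0$ and $a\in(0,\frac1{10}]$ such that, for $\xi\in\mathcal G$,
$$Q_\xi\big(\mathbb X_{S/c}\in\mathcal G,\text{ and the circuit is on the wave throughout }[S,2S]\big)\ge1-e^{-4a/c}.\tag{6.6}$$
The constant $a$ is now fixed.

2) *Returning to the wave.* Put $s_0=a/(4C_1)$. The cubes $e^{-s_0}y_0+(1-e^{-s_0})\mathcal Q$, for $\xi\in\mathcal M$, have a fixed size and lie in a fixed bounded set. By Lemma 6.1, there is a finite set $\mathcal K$ which meets each of them and whose points have regular solutions converging to the wave. Choose an integer $\ell$ with $\ell S>s_0$ such that these solutions lie in $\Gamma_{\delta/2}$ at time $\ell S-s_0$.

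Use Lemma 6.4 to steer close to a point of $\mathcal K$. After decreasing $\eta$, Lemmas 6.2 and 6.3 and (6.2) show that the circuit is then in $\mathcal G$ at slow time $\ell S$, with conditional probability at least $\frac12$. Thus
$$P_{\ell S/c}(\xi,\mathcal G)\ge\tfrac14e^{-a/(4c)}\ge e^{-a/(2c)},\qquad\xi\in\mathcal M.\tag{6.7}$$

3) *Part a).* By invariance of $\mu$, (6.6) and (6.7),
$$\mu(\mathcal G)\ge\mu(\mathcal G)(1-\ell e^{-4a/c})+\mu(\mathcal M\setminus\mathcal G)\,e^{-a/(2c)}.$$
With (6.2) this gives $\mu(\mathcal G^c)\le e^{-3a/c}$. By (6.6), the stationary probability of being off the wave is at most $e^{-3a/c}+e^{-4a/c}\le e^{-a/c}$. By Birkhoff's theorem and Theorem 3.1, this probability is the almost sure long run fraction from every starting point.

4) *Part b).* Put $J=\lfloor(e^{a/c}-S)/(\ell S)\rfloor$. By (6.7) and (6.2), the probability of missing $\mathcal G$ at all slow times $j\ell S$, $j\le J$, is at most
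$$(1-e^{-a/(2c)})^J+CJe^{-1/(2c)}\le Ce^{-4a/c}.$$
After the first visit, apply (6.6) at most $e^{2a/c}$ times. The total probability of failure is at most $Ce^{-4a/c}+e^{-2a/c}\le e^{-a/c}$. $\square$

It remains to justify Remark 4.2.

**Lemma 6.5.** For all $\tau,\sigma>0$, we have $f(\vartheta)>0$ for every real $\vartheta$, and $f(\vartheta)\to0$ as $\vartheta\to-\infty$.

*Proof.* Positivity follows from (5.9). For $\vartheta<0$, start the single neuron with $v=x=0$. Variation of constants, as in (5.1), gives
$$V_t\le\vartheta\,\frac{1-e^{-157t}}{157}+C(1+\Xi_t),$$
with $C$ independent of $\vartheta$. Take $K$ from Lemma 2.1 with $\varepsilon=1$. As $\vartheta\to-\infty$, the probability that $V\le-K$ on $[t,t+2]$ tends to $1$, uniformly in $t\ge1$. On this event there is no spike in $(t+1,t+2]$. The number of spikes in that interval is bounded, and its mean tends to $f(\vartheta)$ as $t\to\infty$. $\square$
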